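# A least-squares proof of the generalized Farkas lemma and gap-free duality for minimax DC polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Jeyakumar, Lee and Linh characterized, by means of conjugate functions, when a maximum of finitely many convex polynomials dominates a real-valued convex function on a non-empty set defined by finitely many convex polynomial inequalities. We give a short proof of their theorem under the same hypotheses. An elementary induction shows that a sum of squared positive parts of convex polynomials has a minimizer, and the vanishing of the gradient at that point gives all the multipliers explicitly. The absence of a duality gap for the associated minimax program follows. So does the attainment theorem of Belousov and Klatte, on which the original proof depends.

**Keywords** Generalized Farkas lemma · Convex polynomials · Least squares · Difference of convex optimization · Duality

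## 1 Introduction

This note concerns the minimax difference of convex (DC) program

$$
(\mathrm P)\qquad \inf_{x\in\mathbb R^n}\Big\{\max_{j=1,\dots,l} f_j(x)-h(x)\ :\ g_i(x)\le 0,\ i=1,\dots,m\Big\}.
$$

Here the $f_j$ and $g_i$ are convex polynomials, $h:\mathbb R^n\to\mathbb R$ is convex, and the feasible set $K$ is non-empty. Jeyakumar, Lee and Linh [6] were led to (P) by robust quadratic optimization. They gave a dual characterization, free of constraint qualifications, of the non-negativity of the objective on $K$ [6, Theorem 3.1]. From it they deduced that (P) and its conjugate dual have the same value [6, Theorem 4.1].

Their proof has four stages. It quotes the theorem of Belousov and Klatte [1] that a feasible convex polynomial program with finite value has a solution. It deduces, following [7], that a certain image set is closed. It separates that set strongly from the origin. Finally, it applies the exact formula for the conjugate of a sum.

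Earlier results offer other routes. Rockafellar [12] proved that feasible programs with faithfully convex data, such as convex polynomials, have no duality gap; see also Tseng [13]. That approach treats separately the constraints that vanish on all of $K$, and it relies on the general multiplier and duality theorems of convex programming. To reach the theorem of [6] from it, one still needs an epigraph reformulation and the sum formula. Alternatively, attainment can be obtained from set intersection theorems [2], or from Klee's theory of asymptotes [8,10]. This replaces only the first of the four stages.

The contributions of this note are as follows.

(i) We prove [6, Theorem 3.1] in full by minimizing one differentiable function over $\mathbb R^n$. The substantial implication uses only the gradient inequality, the Bolzano–Weierstrass theorem, and the fact that a non-increasing polynomial in one variable is constant or tends to $-\infty$. It needs no separation, minimax or multiplier theorem, no closedness result and no sum formula.

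(ii) We obtain formulas for the multipliers. They are the normalized residuals at the minimizer, and the remaining dual variable is a gradient at the same point.

(iii) We deduce the zero duality gap theorem of [6] and the attainment theorem of [1], each in a few lines.

The ingredients have precedents. For linear systems, least-squares residuals are a known source of Farkas certificates; see Han [5], Dax [4], and Contesse, Hiriart-Urruty and Penot [3]. Discarding constraints that decrease along a recession direction is a standard device [1,2,9], and an induction on the dimension along such a direction appears in [10, Theorem 1]. Our least-squares problem itself occurs, with slack variables, in the proof of [6, Lemma 2.2]. There it is solved by citing [1] and serves only to prove closedness. The simplification comes from two observations. This problem is easy to solve directly, because no feasible set has to be carried through the induction. Moreover, its optimality condition already gives the dual statement.

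Section 2 shows that the least-squares problem has a solution. Section 3 proves the generalized Farkas lemma, and Sect. 4 derives gap-free duality.

## 2 Preliminaries

Let $\Delta=\{\mu\in\mathbb R^l_+:\sum_j\mu_j=1\}$, and write $t_+=\max\{t,0\}$. The function $t\mapsto t_+^2$ is differentiable with derivative $2t_+$, and $t_+\,t=t_+^2$.

The conjugate of a convex function $p:\mathbb R^n\to\mathbb R$ is $p^*(u)=\sup_x\{\langle u,x\rangle-p(x)\}$, and $\operatorname{dom}p^*=\{u:p^*(u)<\infty\}$. If $p$ is differentiable, it satisfies the gradient inequality

$$
\langle\nabla p(x),y-x\rangle\le p(y)-p(x)\qquad(x,y\in\mathbb R^n),\tag{1}
$$

which can be restated as

$$
p^*(\nabla p(x))=\langle\nabla p(x),x\rangle-p(x).\tag{2}
$$

For the easy implication of Theorem 3.1 we also use, as in [6], the identity $h(x)=\sup_{u\in\operatorname{dom}h^*}\{\langle u,x\rangle-h^*(u)\}$. It holds for every convex $h:\mathbb R^n\to\mathbb R$ [11, Theorem 12.2].

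The following dichotomy is known (compare [1, Lemma 1]). Its proof is the only place where we need a property of polynomials beyond differentiability.

**Lemma 2.1** *Let $p$ be a convex polynomial on $\mathbb R^n$. Suppose that $p$ is bounded above on a sequence $(x_k)$ with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$. Then one of the following holds:*

(a) *$p(x+td)=p(x)$ for all $x\in\mathbb R^n$ and $t\in\mathbb R$;*

(b) *$p(x+td)\to-\infty$ as $t\to+\infty$, for every $x\in\mathbb R^n$.*

*Proof* Put $y=x_k$ in (1), divide by $\|x_k\|$ and let $k\to\infty$. This gives $\langle\nabla p(x),d\rangle\le0$ for all $x$. So each polynomial $t\mapsto p(x+td)$ is non-increasing, and hence is constant or tends to $-\infty$.

If (b) fails, then $p$ is constant on some line $x_0+\mathbb Rd$. The same computation with the sequence $x_0-kd$ gives $\langle\nabla p(x),-d\rangle\le0$ for all $x$. Thus $\langle\nabla p,d\rangle\equiv0$, which is (a). □

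**Lemma 2.2** (Existence of least-squares solutions) *Let $(p_i)_{i\in I}$ be a finite, possibly empty, family of convex polynomials on $\mathbb R^n$. Then $\Phi(x)=\sum_{i\in I}p_i(x)_+^2$ has a minimizer on $\mathbb R^n$.*

*Proof* We use induction on $n$, the case $n=0$ being trivial. Take a minimizing sequence $(x_k)$. If it has a cluster point, that point is a minimizer. Otherwise we may assume that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$. Since $\Phi(x_k)$ is bounded, Lemma 2.1 applies to every $p_i$.

Let $J$ be the set of indices for which (a) holds, and put $\Psi(x)=\sum_{i\in J}p_i(x)_+^2$. By induction, $\Psi$ has a minimizer $w$ on the hyperplane $d^\perp$. As $\Psi$ is constant in the direction $d$, the point $w$ minimizes $\Psi$ on $\mathbb R^n$. By (b), we can choose $t$ with $p_i(w+td)\le0$ for all $i\in I\setminus J$. Then, for every $x$,

$$
\Phi(w+td)=\Psi(w)\le\Psi(x)\le\Phi(x).\qquad\square
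$$

## 3 Generalized Farkas' lemma

We now prove the main theorem of [6].

**Theorem 3.1** (Generalized Farkas' lemma) *Let $f_1,\dots,f_l$ and $g_1,\dots,g_m$ be convex polynomials on $\mathbb R^n$, and let $h:\mathbb R^n\to\mathbb R$ be convex. Suppose that $K=\{x:g_i(x)\le0,\ i=1,\dots,m\}$ is non-empty. The following are equivalent:*

(i) *$\max_j f_j(x)-h(x)\ge0$ for all $x\in K$;*

(ii) *for every $u\in\operatorname{dom}h^*$ and $\epsilon>0$ there are $\lambda\in\mathbb R^m_+$, $\mu\in\Delta$ and $v\in\mathbb R^n$ such that*

$$
h^*(u)-\Big(\sum_{j=1}^l\mu_jf_j\Big)^*(v)-\Big(\sum_{i=1}^m\lambda_ig_i\Big)^*(u-v)+\epsilon\ge0.\tag{3}
$$

*Proof* Once $\mu$ and $\lambda$ are chosen, we write $F=\sum_j\mu_jf_j$ and $G=\sum_i\lambda_ig_i$.

[(ii) ⇒ (i)] Let $x\in K$, $u\in\operatorname{dom}h^*$ and $\epsilon>0$, and take $\lambda,\mu,v$ as in (ii). By (3) and the definition of the conjugate,

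$$
\langle u,x\rangle-h^*(u)\le F(x)+G(x)+\epsilon\le\max_jf_j(x)+\epsilon .
$$

Letting $\epsilon\downarrow0$ and taking the supremum over $u$ gives (i).

[(i) ⇒ (ii)] Fix $u\in\operatorname{dom}h^*$ and $\epsilon>0$, and define the convex polynomials $\phi_j(x)=f_j(x)-\langle u,x\rangle+h^*(u)+\epsilon$. Since $h(x)\ge\langle u,x\rangle-h^*(u)$, statement (i) gives $\max_j\phi_j>0$ on $K$. Hence

$$
\Phi(x)=\sum_{j=1}^l\phi_j(x)_+^2+\sum_{i=1}^m g_i(x)_+^2
$$

is positive at every point of $\mathbb R^n$. By Lemma 2.2 it has a minimizer $z$. Consider the convex polynomial

$$
L(x)=\sum_{j=1}^l\phi_j(z)_+\,\phi_j(x)+\sum_{i=1}^m g_i(z)_+\,g_i(x).
$$

It satisfies $L(z)=\Phi(z)$ and $\nabla L(z)=\tfrac12\nabla\Phi(z)=0$. So, by (1),

$$
L(x)\ge\Phi(z)>0\qquad(x\in\mathbb R^n).\tag{4}
$$

The number $\sigma=\sum_j\phi_j(z)_+$ is positive, since otherwise $L\le0$ on the non-empty set $K$. Set

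$$
\mu_j=\frac{\phi_j(z)_+}{\sigma},\qquad\lambda_i=\frac{g_i(z)_+}{\sigma},\qquad v=\nabla F(z).\tag{5}
$$

Then $\mu\in\Delta$, $\lambda\in\mathbb R^m_+$ and $L/\sigma=F+G-\langle u,\cdot\rangle+h^*(u)+\epsilon$. The equation $\nabla L(z)=0$ therefore reads $u-v=\nabla G(z)$. Applying (2) to $F$ and $G$ at $z$, we obtain

$$
h^*(u)-F^*(v)-G^*(u-v)+\epsilon=h^*(u)+F(z)+G(z)-\langle u,z\rangle+\epsilon=\frac{\Phi(z)}{\sigma}>0.\qquad\square
$$

The next example illustrates (5) in a case where (3) cannot be satisfied with $\epsilon=0$.

*Example 3.1* (Multipliers for a degenerate constraint) Let $n=l=m=1$, $f_1(x)=x$, $g_1(x)=x^2$ and $h=0$. Then $K=\{0\}$, statement (i) holds, and $\operatorname{dom}h^*=\{0\}$. The left side of (3) is finite only when $v=1$ and $\lambda>0$, and it then equals $\epsilon-1/(4\lambda)$.

Given $\epsilon>0$, let $s>0$ solve $s+2s^3=\epsilon$. The function $\Phi(x)=(x+\epsilon)_+^2+x^4$ is minimized at $z=-s$, where the residuals are $2s^3$ and $s^2$. Formula (5) gives $\mu=1$, $v=1$ and $\lambda=1/(2s)$. The left side of (3) is then $s/2+2s^3>0$. □

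The same argument recovers the theorem of Belousov and Klatte [1], which is the case $l=1$ of the following corollary.

**Corollary 3.1** (Attainment) *Let $f_j$, $g_i$ and $K\ne\emptyset$ be as in Theorem 3.1. If $\alpha=\inf_{x\in K}\max_jf_j(x)$ is finite, then it is attained.*

*Proof* Otherwise the convex polynomials $\phi_j=f_j-\alpha$ satisfy $\max_j\phi_j>0$ on $K$. This is all that was used to obtain (4) and $\sigma>0$. On $K$ we then have $\max_jf_j-\alpha\ge L/\sigma\ge\Phi(z)/\sigma>0$, contrary to the definition of $\alpha$. □

## 4 Duality and minimax optimization

The conjugate dual of (P) considered in [6] is

$$
(\mathrm D)\qquad\inf_{u\in\operatorname{dom}h^*}\ \sup_{\lambda\in\mathbb R^m_+,\ \mu\in\Delta,\ v\in\mathbb R^n}\Big\{h^*(u)-\Big(\sum_{j=1}^l\mu_jf_j\Big)^*(v)-\Big(\sum_{i=1}^m\lambda_ig_i\Big)^*(u-v)\Big\}.
$$

As in [6], the equality of the two values follows from Theorem 3.1 by shifting $h$.

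**Theorem 4.1** (Zero duality gap) *Under the hypotheses of Theorem 3.1, $\inf(\mathrm P)=\inf(\mathrm D)$. The common value may be $-\infty$.*

*Proof* Let $t\in\mathbb R$, and apply Theorem 3.1 to $h+t$, whose conjugate is $h^*-t$. Statement (i) says that $\inf(\mathrm P)\ge t$. Statement (ii) says that the supremum in (D) is at least $t$ for every $u\in\operatorname{dom}h^*$, that is, $\inf(\mathrm D)\ge t$. The two values thus have the same real lower bounds, so they are equal. □
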